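# Locally Adaptive Inference under Endogeneity: A Dimension Threshold for Nonparametric Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonparametric instrumental variable regression in dimension $d$ when the smoothness of the structural function varies over its domain. The joint density of regressor and instrument is bounded. The unknown operator satisfies a link condition of known polynomial degree $a$ and an approximation condition in the instrument. Let $D(s)$ be the dimension, counted through wavelet coefficients, of the region where the smoothness is at most $s$. If the constant defining the operator class is large enough, the minimax exponent at a point of smoothness $t(x)$ is $\kappa\,t(x)/(2t(x)+2a+d)$. The factor $\kappa\le1$ is an explicit function of $D$, common to all points, and it equals one exactly when $D(s)\le 2s$ for all $s$. When this inequality holds with a margin, one estimator attains the known-operator rate, with the usual logarithm, at all points simultaneously. It also yields locally adaptive confidence bands under local self-similarity. When the inequality fails, an estimator that attains the known-operator exponent for one constant smoothness gains nothing, in the worst case, from greater local smoothness.

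*Keywords:* local adaptation, instrumental variables, unknown operator, minimax rates.

*JEL Classification Codes:* C14, C26

## 1. Introduction

Let the structural function $h_0$ solve

$$\mathbb E[Y-h_0(X)\mid W]=0,\qquad X,W\in[0,1)^d, \tag{1}$$

where $X$ is endogenous and $W$ is an instrument. We observe $n$ independent copies of $(Y,X,W)$.

Suppose that $h_0$ is smooth in some places and rough in others. In ordinary regression, the attainable rate at $x$ is governed by the smoothness $t(x)$ there, and $t(x)$ need not be known. Ito (2025) develops this idea for conditional moment models with an exogenous argument and leaves instrumental variable models open. We ask whether the accuracy at $x$ in (1) is still determined by the smoothness at $x$.

If the operator in (1) is known and has degree of ill-posedness $a$, the answer is yes. The exponent of the rate is then $\gamma(t(x))$, where

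$$\gamma(s):=\frac{s}{2s+2a+d}.$$

For an unknown operator in the class of Assumption 2.4, the answer depends on the dimension $D(s)$ of the region where the smoothness is at most $s$. We prove three results, treating the constants of the model as known. The two lower bounds require the constant $L$ in that assumption to be large enough.

First, if $\sup_s\{D(s)-2s\}<0$, a single estimator has error of order $(\log n/n)^{\gamma(t(x))}$ simultaneously at all $x$. It uses neither the local smoothness nor the location of the singularities. In dimension one, the same result covers functions of bounded variation, so jumps elsewhere do no harm.

Second, we find the minimax exponent for every smoothness profile. It is $\kappa\gamma(t(x))$, where

$$\kappa:=1\wedge\inf_s\frac{4a+2\sigma(s)}{4a+d+\max\{\sigma(s),D(s)\}},\qquad \sigma(s):=2s+d-D(s). \tag{2}$$

Thus roughness in one region can reduce the effective sample size to $n^\kappa$ at every point, including distant points where $h_0$ is very smooth. There is no loss in the exponent if and only if

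$$D(s)\le 2s\quad\text{for every }s. \tag{3}$$

Third, adaptation fails abruptly when (3) is violated. Suppose an estimator attains the exponent $\gamma(u)$ over functions of constant smoothness $u$. On any profile violating (3), its exponent at $x$ is strictly below $\gamma(u)$, however large $t(x)$ is.

The mechanism is that fine oscillations in one region can move the conditional mean of $Y$ in the same direction as a bump at $x$. Separating the two requires many weak instruments, whose first stage must be learned from the data.

**Literature.** Local adaptation without endogeneity is studied by Gach, Nickl, and Spokoiny (2013), Patschkowski and Rohde (2019), Ročková and Rousseau (2023), and Ito (2025). Donoho (1995) treats known operators.

For (1), Chen and Christensen (2018) obtain optimal supremum-norm rates under a stability condition on the sieve projection. Chen, Christensen, and Kankanala (2025) add data-driven estimators and bands. Both use one smoothness index and one sieve dimension for the whole domain. The latter paper also adapts to the degree of ill-posedness, which we do not. Breunig and Johannes (2016) adapt to global smoothness for linear functionals.

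The closest precedent for our estimator is Hoffmann and Reiss (2008), who invert a noisy operator and then threshold. They allow spatial inhomogeneity but use integrated squared loss, which does not reveal the effect of one region on another. To our knowledge, the criterion (3) and the exponent (2) are new.

Our upper bounds combine Landweber iteration, split-sample instruments (Angrist and Krueger, 1995), a multigrid schedule (Brandt, 1977), and the median device of Nemirovsky and Yudin (1983). One lower bound is a random-sign construction in the spirit of Robins et al. (2009). It is related to the many-weak-instrument boundary of Mikusheva and Sun (2022). The other hides a chain of correlations in the operator and uses the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020).

**Organization of the paper.** Section 2 introduces the model and the estimator. Section 3 states the results, and Section 4 discusses their scope. Appendices A and B prove the upper and lower bounds.

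**Notation.** We write $\|\cdot\|$ for Euclidean, $\ell^2$, Lebesgue $L^2$, and operator norms. The letters $c,C$ denote positive constants that may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide such constants. A subscript on a sequence, as in $v_\Lambda$, denotes restriction to that index set.

## 2. Modeling framework

### 2.1. Structural functions with varying smoothness

Let $\{\psi_\lambda\}$ be a periodized tensor Daubechies basis of $L^2[0,1)^d$; the Haar basis is allowed. Write $|\lambda|\ge0$ for the level, and include the constant function in level zero. We use the following standard properties.

- Level $j$ has $\asymp2^{jd}$ elements.
- $\psi_\lambda$ vanishes outside a cube $I_\lambda$ of side $\asymp2^{-|\lambda|}$ on the torus, and $\|\psi_\lambda\|_\infty\lesssim2^{|\lambda|d/2}$.
- Each $I_\lambda$ meets boundedly many cubes of its own level.
- $\sum_{|\lambda|\le j}\psi_\lambda(x)^2\asymp2^{jd}$ uniformly in $x$.

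Put $\beta_\lambda=\langle h_0,\psi_\lambda\rangle$. Point values of $h_0$ are those of its wavelet series. Fix $M>0$ and $0<\underline t<\bar t<\infty$. Smoothness exponents range over $[\underline t,\bar t]$, including in (2) and (3).

We call $h_0$ *$s$-smooth at $x$* if $|\beta_\lambda|\le M2^{-|\lambda|(s+d/2)}$ whenever $x\in I_\lambda$. Up to the value of $M$, this follows from a pointwise Hölder condition at $x$ when the wavelets have enough vanishing moments.

**Definition 2.1.** A *profile* is an array $t=(t_\lambda)$ with values in $[\underline t,\bar t]$. Its function class and dimension function are

$$\mathcal H(t):=\{h:\ |\langle h,\psi_\lambda\rangle|\le M2^{-|\lambda|(t_\lambda+d/2)}\text{ for all }\lambda\},$$

$$D(s):=\limsup_{j\to\infty}\frac1j\log_2\big(1+\#\{\lambda:|\lambda|=j,\ t_\lambda\le s\}\big)\in[0,d].$$

The profile has *local exponent* $t(x)$ at $x$ if $t_\lambda\to t(x)$ as $|\lambda|\to\infty$ with $x\in I_\lambda$.

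This way of counting coefficients comes from multifractal analysis (Jaffard, 2004).

**Example 2.2.** For a continuous function $t(\cdot)$ on the torus, let $t_\lambda=\max_{I_\lambda}t(\cdot)$. This is the wavelet form of the local Hölder class in Ito (2025). With $t_*=\min t(\cdot)$, we have $D(s)=0$ for $s<t_*$ and $D(s)=d$ for $s>t_*$.

**Example 2.3.** Let $F$ be a compact set of box dimension $D_0$. Let $s_0<s_1$ with $s_1\ge d/2$. Put $t_\lambda=s_0$ if $I_\lambda$ meets $F$, and $t_\lambda=s_1$ otherwise. Then $t(x)=s_1$ off $F$, and $D(s)=D_0$ for $s_0\le s<s_1$.

### 2.2. The unknown operator

Let $f$ be the density of $(X,W)$, and define

$$Tg(w):=\int g(x)f(x,w)\,dx,\qquad \|g\|_{-a}^2:=\sum_\lambda2^{-2a|\lambda|}\langle g,\psi_\lambda\rangle^2.$$

Let $\Pi_l$ be the orthogonal projection onto functions constant on dyadic cubes of side $2^{-l}$. Its kernel $\Pi_l(w,w')$ equals $2^{ld}$ when $w,w'$ share a cube, and zero otherwise.

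**Assumption 2.4.** For fixed $a>d/2$, $b\in(0,1]$, and $L\ge1$, equation (1) holds, and:

(1). $f\le L$, $\ \mathbb E[Y^2\mid W]\le L$, and $\|h_0\|\le L$.

(2). $L^{-1}\|g\|_{-a}\le\|Tg\|\le L\|g\|_{-a}$ for all $g\in L^2$.

(3). $\|(I-\Pi_l)Tg\|\le L2^{-b(l-j)}\|g\|_{-a}$ whenever $g$ is in the span of level $j$ and $l\ge j$.

Part (2) is a link condition as in Chen and Reiss (2011). A bounded density makes $T$ Hilbert–Schmidt, so $a>d/2$ is forced. Part (3) says that variation at one scale of $X$ can be detected at a comparable scale of $W$. No supremum-norm stability condition is imposed.

Let $\mathcal P$ be the set of laws satisfying Assumption 2.4, and let $\mathcal P(t)$ be the subset with $h_0\in\mathcal H(t)$. For a number $u$, we write $\mathcal P(u)$ for the constant profile.

It is convenient to rescale the coefficients. Set

$$\vartheta_\lambda:=2^{-a|\lambda|}\beta_\lambda,\qquad h_v:=\sum_\lambda2^{a|\lambda|}v_\lambda\psi_\lambda,\qquad Av:=Th_v .$$

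Then $A$ extends to $\ell^2$ and satisfies $L^{-1}\|v\|\le\|Av\|\le L\|v\|$.

### 2.3. The estimator

Fix an integer $\ell$ with $L\sum_{i\ge\ell}2^{-bi}\le1/(2L^3)$, and put $\omega=1/(8L^6)$.

**One step.** Let $\Lambda$ be a finite index set and let $v$ be supported on $\Lambda$. Take two fresh batches of $N$ observations, the first marked by primes. For $\lambda\in\Lambda$, compute

$$\hat B_\lambda(w):=\frac{2^{a|\lambda|}}N\sum_{i=1}^N\psi_\lambda(X_i')\,\Pi_{|\lambda|+\ell}(W_i',w),$$

$$v^+_\lambda:=v_\lambda+\frac\omega N\sum_{i=1}^N\hat B_\lambda(W_i)\{Y_i-h_v(X_i)\}. \tag{4}$$

The other coordinates remain zero.

**The full procedure.** The constants $m_0,C_0,C_1$ below depend only on $a,b,d,L,M$ and the basis.

1. Divide the sample into $\lceil16\log n\rceil$ groups of equal size.
2. In each group, start at $v=0$. For $J=0,1,\dots$, perform $m_0$ steps with $\Lambda=\{|\lambda|\le J\}$ and $N=\lceil C_02^{J(2a+d)}\rceil$. Stop at the last stage that the group's data can complete.
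3. Let $\hat v$ be the coordinatewise median over the groups. With $\tau=C_1\sqrt{\log n/n}$, put

$$\hat h:=\sum_\lambda2^{a|\lambda|}\hat v_\lambda\mathbf 1\{|\hat v_\lambda|>2\tau\}\psi_\lambda .$$

## 3. Local adaptation and its limits

### 3.1. Locally adaptive rate and confidence band

The first result uses the global condition

$$\sum_{|\lambda|=j}\beta_\lambda^2\le M^22^{-jd}\quad\text{for all }j\ge j_1. \tag{5}$$

If $\sup_s\{D(s)-2s\}<0$, then (5) holds throughout $\mathcal H(t)$ for some $j_1$; see (A.4). For $d=1$, it also holds on a ball of functions of bounded variation, with $M$ proportional to the radius.

**Theorem 3.1.** *For each $j_1$ there is $n_0$ such that the following holds for all $n\ge n_0$ and all $P\in\mathcal P$ satisfying (5). With probability at least $1-1/n$,*

$$|\hat h(x)-h_0(x)|\le C\Big(\frac{\log n}n\Big)^{\gamma(s)}$$

*simultaneously for all pairs $(x,s)$ such that $h_0$ is $s$-smooth at $x$. Neither the estimator nor $C$ depends on $j_1$.*

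*Proof.* See Appendix A.2. □

Adaptive bands need a further restriction (Low, 1997). In the spirit of Giné and Nickl (2010), fix $\epsilon_0\in(0,1]$. Call $h_0$ *self-similar at $x$* if, for some $s$, it is $s$-smooth at $x$ and

$$\max_{|\lambda|=j,\ x\in I_\lambda}|\beta_\lambda|\ge\epsilon_02^{-j(s+d/2)}\quad\text{for all }j\ge j_1.$$

Let $\hat\jmath(x)$ be the largest level of a retained coefficient with $x\in I_\lambda$, or zero if there is none. Following the local radius of Ročková and Rousseau (2023), define

$$C_n(x):=\big[\hat h(x)\pm C_2\,\epsilon_0^{-1}\tau\,2^{\hat\jmath(x)(a+d/2)}\big],$$

where $C_2$ is a sufficiently large constant.

**Corollary 3.2.** *Under the conditions of Theorem 3.1, with $n_0$ also depending on $\epsilon_0$, the following holds with probability at least $1-1/n$. The band covers $h_0(x)$ at every point where $h_0$ is self-similar. Its length is at most $C\epsilon_0^{-1}(\log n/n)^{\gamma(s)}$ at every point where $h_0$ is $s$-smooth.*

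*Proof.* See Appendix A.2. □

### 3.2. The minimax exponent at a point

Define

$$R_n(x,t):=\inf_{\tilde h}\sup_{P\in\mathcal P(t)}\mathbb E_P|\tilde h(x)-h_0(x)|,$$

where the estimator may use the profile. Below, $L_0$ depends only on $a,d$ and the basis.

**Theorem 3.3.** *Let $L\ge L_0$, and let $t$ be any profile with a local exponent at $x$. With $\kappa$ as in (2),*

$$\limsup_{n\to\infty}\frac{\log R_n(x,t)}{\log n}=-\kappa\,\gamma(t(x)).$$

*Moreover, $\kappa=1$ if and only if (3) holds.*

*Proof.* See Appendices A.3 and B.4. □

In Example 2.2, $\kappa=1\wedge(2a+2t_*)/(2a+d)$. A small region with smoothness below $d/2$ therefore slows the rate everywhere.

In Example 2.3, put $\sigma_0=2s_0+d-D_0$. There are three regimes.

| Dimension of $F$ | $\kappa$ | Limiting factor |
|---|---|---|
| $D_0\le2s_0$ | $1$ | Noise in $Y$ |
| $2s_0<D_0\le s_0+d/2$ | $\dfrac{4a+2\sigma_0}{4a+d+\sigma_0}$ | Noise in the estimated instruments |
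| $D_0>s_0+d/2$ | $\dfrac{4a+2\sigma_0}{4a+d+D_0}$ | Inversion of the first stage near $F$ |

For instance, singularities on the middle-third Cantor set leave the exponent elsewhere unchanged exactly when $s_0\ge\log2/(2\log3)$.

**Remark 3.4.** The loss is due to the operator being unknown. If $T$ is known, put $q_\lambda=A(A^*A)^{-1}e_\lambda$, where $e_\lambda$ is a coordinate vector. Then $n^{-1}\sum_iY_iq_\lambda(W_i)$ is unbiased for $\vartheta_\lambda$ and has variance $O(1/n)$. Truncating the resulting series gives the exponent $\gamma(t(x))$ for every profile.

### 3.3. Failure of adaptation beyond the threshold

When (3) fails, put

$$\kappa_1:=\inf_s\frac{4a+2\sigma(s)}{4a+d+\sigma(s)}\in[\kappa,1).$$

**Theorem 3.5.** *Let $L\ge L_0$, let $t$ violate (3), and fix a point $x$ and an exponent $u$. Suppose that an estimator $\tilde h$ satisfies, for every $\epsilon>0$,*

$$\sup_{P\in\mathcal P(u)}P\big(|\tilde h(x)-h_0(x)|>n^{-\gamma(u)+\epsilon}\big)\to0.$$

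*Then, for every $\epsilon>0$,*

$$\limsup_{n\to\infty}\sup_{P\in\mathcal P(t)}P\big(|\tilde h(x)-h_0(x)|>n^{-\kappa_1\gamma(u)-\epsilon}\big)=1.$$

*Proof.* See Appendix B.4. □

The conclusion does not involve $t(x)$. If $u\ge d/2$ and $\kappa\gamma(t(x))>\kappa_1\gamma(u)$, no estimator attains the minimax exponents of both $\mathcal P(u)$ and $\mathcal P(t)$. In the middle regime of the table, $\kappa=\kappa_1$, so this happens whenever $t(x)>u\ge d/2$.

## 4. Discussion

Under Assumption 2.4, endogeneity preserves the local minimax exponent precisely when each rough region has smoothness at least half its dimension.

The least favorable operators connect distant parts of the domain. A link condition permits this, and stronger locality restrictions on the first stage could remove the loss. Theorem 3.3 determines exponents and leaves factors of order $n^{o(1)}$ open.

Our procedure is frequentist, and it uses known model constants with conservative tuning. Whether a quasi-Bayes posterior attains the rate in Theorem 3.1 remains open, as does the extension to nonlinear moments with an endogenous argument.

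# Appendices

## A. Upper bounds

### A.1. Analysis of one step

Write $v_j$ for the level-$j$ part of $v$, and put $Bv=\sum_j\Pi_{j+\ell}Av_j$. Thus $\mathbb E\hat B_\lambda=Be_\lambda$.

**Lemma A.1.** *There is $\theta=\theta(L)<1$ such that the step (4) satisfies*

$$v^+-\vartheta_\Lambda=H(v-\vartheta_\Lambda)+\Delta+\chi. \tag{A.1}$$

*Here $H$ and $\Delta$ depend only on $P$ and $\Lambda$, with $\|H\|\le\theta$ and $\|\Delta\|\le\|\vartheta_{\Lambda^c}\|$. Given the past, $\chi$ is centered, and its covariance is bounded by the diagonal matrix with entries*

$$C\left\{\frac{1+\|h_v\|^2}N\Big(1+\frac{2^{(2a+d)|\lambda|}}N\Big)+\frac{2^{2a|\lambda|}\|v-\vartheta\|^2}N\right\}. \tag{A.2}$$

*Proof.* We have

$$(A-B)v=\sum_{i\ge\ell}\sum_j(\Pi_{j+i+1}-\Pi_{j+i})Av_j.$$

For fixed $i$, the inner terms are orthogonal. Assumption 2.4(3) therefore gives $\|A-B\|\le L\sum_{i\ge\ell}2^{-bi}\le1/(2L^3)$. It follows that

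$$\langle Bv,Av\rangle\ge\|v\|^2/(2L^2),\qquad \|B^*A\|\le2L^2.$$

By (1), the conditional mean of $v^+-v$ is $\omega\{B^*A(\vartheta-v)\}_\Lambda$. Let $H$ be the compression of $I-\omega B^*A$ to $\Lambda$, and let $\Delta=\omega(B^*A\vartheta_{\Lambda^c})_\Lambda$. Then (A.1) holds, and

$$\|H\|^2\le1-\omega L^{-2}+4\omega^2L^4=1-(16L^8)^{-1}.$$

For the covariance, fix $u$ supported on $\Lambda$ and write $\hat Bu=\sum u_\lambda\hat B_\lambda$. Given the first batch, Assumption 2.4(1) bounds the variance of $\langle u,v^+\rangle$ by $CN^{-1}(1+\|h_v\|^2)\|\hat Bu\|^2$. Bounding $f$ by $L$ and using orthogonality in $x$ gives

$$\mathbb E\|\hat Bu\|^2\le\|Bu\|^2+\frac LN\sum_j2^{2aj}2^{(j+\ell)d}\|u_j\|^2.$$

This yields the first term of (A.2).

The remaining variance is that of $\omega\langle\hat Bu,z\rangle$, where $z=A(\vartheta-v)$. The inner product is an average of $N$ copies of $\sum_jh_{u_j}(X')(\Pi_{j+\ell}z)(W')$. By the same orthogonality, its variance is at most $LN^{-1}\|z\|^2\sum_j2^{2aj}\|u_j\|^2$. □

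### A.2. Proofs of the results in Section 3.1

For a random sequence $v$, define

$$\operatorname{err}(v):=\sup_{\|u\|=1}\big(\mathbb E\langle u,v-\vartheta\rangle^2\big)^{1/2}.$$

*Proof of Theorem 3.1.* Consider stage $J$, and write $T_J=\|\vartheta_{\Lambda^c}\|\le L2^{-aJ}$. Since $\mathbb E\|v-\vartheta_\Lambda\|^2\le C2^{Jd}\operatorname{err}(v)^2$, every entry of (A.2) has expectation at most

$$CN^{-1}\{1+2^{J(2a+d)}\operatorname{err}(v)^2\}.$$

Hence, for $C_0\ge1$, (A.1) gives

$$\operatorname{err}(v^+)\le(\theta+CC_0^{-1/2})\operatorname{err}(v)+C\big(T_J+2^{-J(a+d/2)}\big).$$

Choose $C_0$ so that the first coefficient is some $\theta_1<1$. Then choose $m_0$ with $\theta_1^{m_0}\le2^{-a-d/2-1}$. Let $y_J$ be $2^{J(a+d/2)}$ times the error at the end of stage $J$. We obtain

$$y_J\le\tfrac12y_{J-1}+C\big(1+2^{J(a+d/2)}T_J\big).$$

By (5), the last term is bounded for $J\ge j_1$. Thus $y_J\le C$ once $J$ exceeds a number depending on $j_1$, and this $C$ does not depend on $j_1$.

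The batch sizes grow geometrically, so the last stage has $2^{J(2a+d)}\asymp n/\log n$. For large $C_1$ and $n\ge n_0$, each group therefore has $\operatorname{err}(v)\le\tau/2$.

In each group, a given coordinate is within $\tau$ of $\vartheta_\lambda$ with probability at least $3/4$. By Hoeffding's inequality, its median fails with probability at most $n^{-2}$. At most $n$ coordinates are computed, and the others satisfy $|\vartheta_\lambda|\le\tau/2$. So, with probability at least $1-1/n$,

$$\sup_\lambda|\hat v_\lambda-\vartheta_\lambda|\le\tau. \tag{A.3}$$

On this event, the thresholded coefficient differs from $\vartheta_\lambda$ by at most $3\min\{|\vartheta_\lambda|,\tau\}$. If $h_0$ is $s$-smooth at $x$, then

$$|\hat h(x)-h_0(x)|\lesssim\sum_j\min\{2^{-js},\tau2^{j(a+d/2)}\}\lesssim\tau^{2\gamma(s)}.\qquad\square$$

*Proof of Corollary 3.2.* Work on (A.3). A retained coefficient has $|\vartheta_\lambda|>\tau$. If $h_0$ is $s$-smooth at $x$, this gives $2^{\hat\jmath(x)(s+a+d/2)}\lesssim1/\tau$, which proves the length bound.

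If $h_0$ is self-similar at $x$, take the largest $j$ with $\epsilon_02^{-j(s+a+d/2)}>3\tau$. For large $n$ we have $j\ge j_1$, so some coefficient of level $j$ with $x\in I_\lambda$ is retained. Hence $\tau2^{\hat\jmath(x)(a+d/2)}\ge c\epsilon_0\tau^{2\gamma(s)}$. Coverage follows from the preceding error bound when $C_2$ is large. □

### A.3. Upper bound in Theorem 3.3

If $\sigma(s)\ge d$, the ratio in (2) is at least one, because $D(s)\le d$. If $\sigma(s)<d$, it is less than one and at least $(2a+2\underline t)/(2a+d)$. This proves that $\kappa=1$ is equivalent to (3), and also that $\kappa>2a/(2a+d)$.

Fix $\kappa'\in(2a/(2a+d),\kappa)$. Starting from zero, perform $m=\lceil\log n/\log(1/\theta)\rceil$ steps on a fixed set $\Lambda$, with $N=\lfloor n/(2m)\rfloor$. Put $\delta^2=N^{-\kappa'}$. We show that a suitable $\Lambda$ gives $\operatorname{err}(v)\lesssim\delta$. Constants may now depend on the profile and on $\kappa'$.

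*Step 1: choice of $\Lambda$.* Cover $[\underline t,\bar t]$ by finitely many bins of length at most $\epsilon$, with right endpoints $s_i\in[\underline t,\bar t]$. Write $D_i=D(s_i)$ and $\sigma_i=\sigma(s_i)$. Let $G_{ji}$ be the set of level-$j$ indices whose exponent is in bin $i$. Then

$$|G_{ji}|\lesssim2^{j(D_i+\epsilon)},\qquad\sum_{\lambda\in G_{ji}}\beta_\lambda^2\lesssim2^{-j(\sigma_i-3\epsilon)}. \tag{A.4}$$

Take $3\epsilon<2\underline t$ and $7\epsilon<(\kappa-\kappa')(4a+d)$. Define $K_i$ by $K_i^{2a+\sigma_i-3\epsilon}=\delta^{-2}$. Let $\Lambda$ be the union of the $G_{ji}$ with $2^j\le K_i$.

By (A.4), $\|\vartheta_{\Lambda^c}\|\lesssim\delta$. By (2) and the choice of $\epsilon$,

$$K_i^{4a+d+\max\{\sigma_i,D_i\}+\epsilon}=o(N^2). \tag{A.5}$$

In particular, $\sum_{\lambda\in\Lambda}2^{|\lambda|(4a+d)}=o(N^2)$. This sum is at least $c|\Lambda|^{(4a+2d)/d}$, because only $O(2^{jd})$ indices have level at most $j$. Thus $|\Lambda|=o(K_*^d)$, where $K_*=N^{1/(2a+d)}$.

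Put $k_\lambda=2^{|\lambda|}\vee K_*$ and $\bar k=\max_\Lambda k_\lambda$. We have

$$\rho_N:=N^{-2}\sum_{\lambda\in\Lambda}k_\lambda^{4a+d}\to0,\qquad\frac{\bar k^{2a+d}}{N^2}\lesssim\delta^2,\qquad\bar k^a\delta\le1. \tag{A.6}$$

The second relation follows from (A.5) and $\kappa'<1$. The third follows from $\sigma_i>3\epsilon$ and $\kappa'>2a/(2a+d)$.

*Step 2: stability of the iteration.* Let $\mathbf e_i=v^{(i)}-\vartheta_\Lambda$ be the error after $i$ steps. Define

$$\Sigma=\operatorname{diag}(k_\lambda^{2a}),\qquad Q=N^{-2}\operatorname{diag}(k_\lambda^{2a+d}),\qquad y_i=1+\mathbb E\,\mathbf e_i^T\Sigma\mathbf e_i.$$

Note that $2^{2a|\lambda|}/N\le K_*^{2a}Q_{\lambda\lambda}$. Together with (A.2) and (A.6), this gives $\operatorname{Cov}(\chi_i)\preceq Cy_iQ$. The $\chi_i$ are martingale differences, so

$$\|\mathbb E\mathbf e_i\|\lesssim\theta^i+\delta,\qquad\operatorname{Cov}(\mathbf e_i)\preceq C\sum_{l<i}y_l\,H^{i-1-l}Q(H^{i-1-l})^T. \tag{A.7}$$

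For any matrix $F$, the squared entries in each row and each column sum to at most $\|F\|^2$. Also, $k_\lambda^{2a}k_{\lambda'}^{2a+d}\le k_\lambda^{4a+d}+k_{\lambda'}^{4a+d}$. Therefore $\operatorname{tr}(\Sigma FQF^T)\le2\rho_N\|F\|^2$, and (A.7) gives

$$y_i\le C(1+\bar k^{2a}\theta^{2i})+C\rho_N\sum_{l<i}\theta^{2(i-1-l)}y_l.$$

Since $\rho_N\to0$, induction yields $y_i\le2C(1+\bar k^{2a}\theta^i)$ for large $N$.

Now $\bar k^{2a}\le N$ and $\theta^m\le1/N$. Substituting in (A.7) gives $\|\operatorname{Cov}(\mathbf e_m)\|\lesssim\|Q\|\lesssim\delta^2$. Hence $\operatorname{err}(v^{(m)})\lesssim\delta$.

*Step 3: evaluation at $x$.* Truncate $h_{v^{(m)}}$ at level $j$. For any $0<u<t(x)$, the risk at $x$ is at most $C(\delta2^{j(a+d/2)}+2^{-ju})$. Optimizing over $j$ gives $O(N^{-\kappa'\gamma(u)})$. Let $u\uparrow t(x)$ and $\kappa'\uparrow\kappa$. □

## B. Lower bounds

### B.1. A family of models

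Suppose $D(s)>2s$, and fix a number $D\in(2s,D(s))$. Put $\sigma=2s+d-D\in(0,d)$. For a level $J$, define

$$K=2^{Jd},\qquad S=\lceil2^{JD}\rceil=o(K),\qquad\delta=M2^{-J(a+\sigma/2)},\qquad\mu=n2^{-2aJ}.$$

Limits are taken along a sequence of levels attaining the upper limit that defines $D(s)$.

For any fixed multiple of $S$, we can then choose a set $\Gamma$ of that many level-$J$ indices with $t_\lambda\le s$, whose cubes are disjoint and avoid $x$. Coefficients with $|\vartheta_\lambda|\le\delta/\sqrt S$ on $\Gamma$ obey the bounds of $\mathcal H(t)$.

**The bump at $x$.** By the last wavelet property in Section 2.1, every run of consecutive levels of a certain fixed length contains an index with $|\psi_\lambda(x)|\ge c2^{|\lambda|d/2}$. Given $u>0$, choose such an index $\lambda_*$ with

$$c\,2^{-|\lambda_*|(u+a+d/2)}\le\delta\le M2^{-|\lambda_*|(u+a+d/2)}. \tag{B.1}$$

Since $\sigma<d$, we have $|\lambda_*|<J$ eventually. The coefficient $\vartheta_{\lambda_*}=\delta$ contributes an amount of order $\delta^{2\gamma(u)}$ to $|h_0(x)|$.

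**The density.** Split the instrument space into $\mathcal W_1=\{w_1<1/2\}$ and $\mathcal W_2=\{w_1\ge1/2\}$. Divide $\mathcal W_2$ into $K$ congruent boxes $Q_k$, each a union of dyadic cubes of level $J+1$.

Assign to each nonconstant $\psi_\lambda$ a distinct nonconstant Walsh function $\phi_\lambda$ on $\mathcal W_1$, constant on cubes of level $|\lambda|+2$. Extend it by zero to $\mathcal W_2$. These functions are orthogonal, have mean zero, and take the values $\pm1$ on $\mathcal W_1$.

For a unit vector $\xi\in\mathbb R^\Gamma$ and a matrix $Z\in\mathbb R^{K\times\Gamma}$, put

$$p_\lambda=\begin{cases}\phi_\lambda,&\lambda\notin\Gamma,\\ \xi_\lambda\phi_{\lambda_*}+\sum_kZ_{k\lambda}\mathbf 1_{Q_k},&\lambda\in\Gamma,\end{cases}\qquad f(y,w)=1+c_1\sum_\lambda2^{-a|\lambda|}\psi_\lambda(y)p_\lambda(w).$$

The sum omits the constant basis function. Because $a>d/2$, there is $c_1\in(0,1]$ such that $1/2\le f\le3/2$ whenever $\max|Z_{k\lambda}|\le J$ and $J$ is large. The marginal law of $W$ is uniform.

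Let $v_\circ$ denote the coefficient of the constant function. Direct calculation gives

$$2\|Av\|^2=v_\circ^2+c_1^2\sum_{\lambda\notin\Gamma\cup\{\circ,\lambda_*\}}v_\lambda^2+c_1^2(v_{\lambda_*}+\xi^Tv_\Gamma)^2+K^{-1}\|v_\circ\mathbf 1+c_1Zv_\Gamma\|^2.$$

Suppose the singular values of $Z/\sqrt K$ lie in $[1/2,5]$. The right side then controls, in turn, $v_\circ$, $v_\Gamma$, and $v_{\lambda_*}$, so it is comparable to $\|v\|^2$. Each $p_\lambda$ is constant on cubes of level $|\lambda|+2$. Hence parts (2) and (3) of Assumption 2.4 hold for $L\ge L_0$.

We use the following standard fact. Consider a $K\times o(K)$ matrix of independent signs or standard normals, divided by $\sqrt K$. Its singular values all lie in $[1/2,2]$ with probability tending to one (Vershynin, 2018, Theorem 4.6.1).

**The outcome.** Let $\vartheta$ be supported on $\Gamma\cup\{\lambda_*\}$, with $\|\vartheta\|\le2\delta$. Then $\|h_0\|\to0$, and

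$$r:=A\vartheta=c_1(\vartheta_{\lambda_*}+\xi^T\vartheta_\Gamma)\phi_{\lambda_*}+c_1\sum_k(Z\vartheta_\Gamma)_k\mathbf 1_{Q_k}.$$

When $|r|\le1$, let $Y\in\{-1,1\}$ have conditional mean $r(W)$ given $(X,W)$. Then (1) holds.

In each construction below, $\xi$ and $\vartheta_{\lambda_*}+\xi^T\vartheta_\Gamma$ are fixed and common to both hypotheses. Let $\mathcal A$ record:

- all the $W_i$, and the complete observations with $W_i\in\mathcal W_1$;
- for $W_i\in\mathcal W_2$, which cube $I_\lambda$, $\lambda\in\Gamma$, contains $X_i$, or $X_i$ itself if none does.

Since $\int\psi_\lambda=0$, the law of $\mathcal A$ depends on neither $Z$ nor the hypothesis.

An observation falls in $I_\lambda\times Q_k$ with probability at most $CK^{-2}$. Given this, $X_i$ has density $|I_\lambda|^{-1}(1+c_12^{-aJ}Z_{k\lambda}\psi_\lambda)$ on $I_\lambda$. For entries bounded by $R\le J$, the $\chi^2$ divergence between any two such densities is at most

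$$\eta_R:=CR^2K2^{-2aJ}=o(1). \tag{B.2}$$

The next lemma is a form of the erasure comparison underlying information percolation.

**Lemma B.1.** *Let $\varepsilon$ be a bounded random variable and $\mathcal G$ be side information. Given $(\varepsilon,\mathcal G,U_1,\dots,U_m)$, let $O_i\sim P_i(\cdot\mid U_i)$ independently. Suppose that $\chi^2(P_i(\cdot\mid u)\,\|\,P_i(\cdot\mid u'))\le\eta\le1$ for all $i,u,u'$. Let $\tilde O_i$ reveal $U_i$ with probability $\eta$ and be blank otherwise, independently. Then*

$$\mathbb E\big[\mathbb E(\varepsilon\mid\mathcal G,O)^2\big]\le\mathbb E\big[\mathbb E(\varepsilon\mid\mathcal G,\tilde O)^2\big].$$

*Proof.* Replace the outputs one at a time, conditioning on $\mathcal G$ and all other outputs. Under this conditioning, put $g(U)=\mathbb E(\varepsilon\mid U)-\mathbb E\varepsilon$. Observing $\tilde O$ increases the mean square of the conditional expectation by $\eta\mathbb Eg^2$. Observing $O$ increases it by $\mathbb E[\mathbb E(g\mid O)^2]$.

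Let $p_u$ be the density of $O$ given $U=u$, and let $\bar p$ be its marginal density. Then

$$\mathbb E(g\mid O=o)=\mathbb E\big[g(U)\{p_U(o)/\bar p(o)-1\}\big].$$

By Cauchy–Schwarz, the second increase is at most $\mathbb Eg^2\cdot\mathbb E\chi^2(p_U\|\bar p)$. By convexity of $\chi^2$ in its second argument, the last factor is at most $\eta$. □

### B.2. Oscillations that imitate a bump

Take $|\Gamma|=S$ and $\xi=S^{-1/2}\mathbf 1$. Let the entries of $Z$ be independent uniform signs. Consider

$$H_0:\ \vartheta_{\lambda_*}=\delta,\ \vartheta_\Gamma=0,\qquad\qquad H_1:\ \vartheta_{\lambda_*}=0,\ \vartheta_\Gamma=\delta\xi.$$

Here $|r|\le\delta\sqrt S\to0$. Under both hypotheses, the law belongs to $\mathcal P$ with probability tending to one.

**Lemma B.2.** *Let $0<\epsilon<\sigma$ and $n=\lfloor2^{J(4a+d+\sigma-\epsilon)/2}\rfloor$. The total variation distance between the two sample distributions, averaged over $Z$, tends to zero.*

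*Proof.* Put $\nu=n\delta^2$. Then $\nu\lesssim\mu$ and $\nu\mu/K\lesssim2^{-J\epsilon}$.

The law of $\mathcal A$ and all the $X_i$ is the same under both hypotheses. Given these variables, the entries of $Z$ are independent. Denote their conditional means by $m_{k\lambda}$. Given $\mathcal A$ alone, the $m_{k\lambda}$ are independent and centered. Lemma B.1 and (B.2) give

$$\mathbb Em_{k\lambda}^2\le CnK^{-2}\eta_1\le C\mu/K.$$

Thus $\zeta_k:=(Z\xi)_k$ has a conditional mean $\bar\zeta_k$ satisfying $\mathbb E\bar\zeta_k^2\le C\mu/K$.

Let $N_k$ count the $W_i$ in $Q_k$. Since $n/K\ge K^{1/2}$ eventually, Chernoff's bound shows that $\max_kN_k\le n/K$ with probability tending to one. Work on this event.

The outcomes in different boxes are conditionally independent. In box $k$ they are fair signs under $H_0$. Under $H_1$ they have mean $c_1\delta\zeta_k$ given $Z$. The conditional $\chi^2$ divergence in this box is

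$$\chi_k^2=\mathbb E\big[(1+c_1^2\delta^2\zeta_k\zeta_k')^{N_k}\mid\mathcal A,(X_i)\big]-1,$$

where $\zeta_k'$ is a conditionally independent copy of $\zeta_k$.

Use $(1+y)^N\le1+Ny+(Ny)^2e^{N|y|}$ for $y\ge-1$, and note that $N_k\delta^2\le\nu/K\le1/8$ eventually. Given $\mathcal A$, both $\zeta_k$ and $\zeta_k'$ are normalized sums of independent signs. Hence

$$\mathbb E\big[(\zeta_k\zeta_k')^2e^{|\zeta_k\zeta_k'|/8}\mid\mathcal A\big]\le\mathbb E\big[\zeta_k^4e^{\zeta_k^2/8}\big]\le C.$$

On the event above, $\sum_k\chi_k^2$ therefore has expectation at most $C(\nu\mu+\nu^2)/K\to0$. This sum bounds the conditional Kullback–Leibler divergence. Pinsker's inequality completes the proof. □

### B.3. A hidden chain in the first stage

Fix $0<\epsilon<D$ and $q=2+\lceil d/\epsilon\rceil$. Let $\Gamma$ consist of disjoint blocks $\Gamma_0,\dots,\Gamma_q$, each of size $S$.

Let $\varepsilon$ be a uniform sign. Put $z_\lambda=1$ on $\Gamma_0$ and $z_\lambda=\varepsilon$ on $\Gamma_q$. On the other blocks, let the $z_\lambda$ be independent uniform signs. Define

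$$u_i=S^{-1/2}z_{\Gamma_i},\qquad G=I+\sum_{i=1}^q(u_{i-1}+u_i)(u_{i-1}+u_i)^T,\qquad\bar u=S^{-1/2}\mathbf 1_{\Gamma_q}=\varepsilon u_q.$$

The eigenvalues of $G$ lie in $[1,5]$. In the orthonormal system $(u_i)$, it acts as a fixed tridiagonal matrix $\bar G$ with off-diagonal entries one. Hence

$$c_q:=(\bar G^{-1})_{0q}=(-1)^q/\det\bar G\ne0.$$

Given the signs, let the rows $Z_k$ be independent $N(0,G)$ vectors. Take

$$\xi=u_0,\qquad\vartheta_\Gamma=\delta G^{-1}\bar u,\qquad\vartheta_{\lambda_*}=-\xi^T\vartheta_\Gamma=-\varepsilon c_q\delta.$$

The entries of $\bar G^{-1}$ are bounded by one, so $|\vartheta_\lambda|\le\delta/\sqrt S$ on $\Gamma$.

To define the data for every $Z$, clip its entries to $[-J,J]$ in $f$, and clip $r$ to $[-1,1]$. With probability tending to one, no clipping occurs and the law belongs to $\mathcal P$. The constant $L_0$ does not depend on $q$.

**Lemma B.3.** *If $n=\lfloor2^{J(4a+d+D-\epsilon)/2}\rfloor$, the total variation distance between the sample distributions given $\varepsilon=1$ and given $\varepsilon=-1$ tends to zero.*

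*Proof.* We have $1\le\mu\le K$ and $\mu^2/(KS)\le2^{-J\epsilon}$. The claim is equivalent to $\mathbb E[\mathbb E(\varepsilon\mid\text{data})^2]\to0$. It is enough to prove this after supplying more information, or after changing the joint law by $o(1)$ in total variation.

*Step 1: reveal some entries of $Z$.* Reveal $\mathcal A$ and all $V_k=Z_k^TG^{-1}\bar u$. The outcomes then carry no further information. Conditionally on $\mathcal A$, apply Lemma B.1 to the remaining $X_i$, with $\eta=\eta_J$.

We now observe the exact values of a random set of entries of $Z$. This set is independent of the signs and of $Z$. Each observation reveals at most one entry. Consequently, any $m$ distinct entries are all revealed with probability at most $p^m$, where

$$p=CJ^2\mu/K\to0.$$

The probability that some row has more than $S/5$ revealed entries in $\Gamma_q$ is at most $K2^Sp^{S/5}\to0$. Discard this event.

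*Step 2: represent the revealed entries additively.* Given the signs,

$$\operatorname{Cov}(Z_k,V_k)=\bar u,\qquad\operatorname{Var}(V_k)=(\bar G^{-1})_{qq}\ge1/5.$$

Neither quantity depends on the signs. Let $E$ be the set of revealed indices in row $k$. Since $\|\bar u_E\|^2\le1/5$, the matrix

$$\begin{pmatrix}I&\bar u_E\\ \bar u_E^T&(\bar G^{-1})_{qq}\end{pmatrix}$$

is a covariance matrix. Draw $((\varpi_{k\lambda})_{\lambda\in E},V_k)$ as a centered Gaussian vector with this covariance. Independently, draw standard normals $g_{k1},\dots,g_{kq}$, and put $g_{k0}=g_{k,q+1}=0$. All draws are independent across rows and of the signs.

Comparing covariances shows that the revealed entries, jointly with the $V_k$, can be represented as

$$Z_{k\lambda}=\varpi_{k\lambda}+S^{-1/2}z_\lambda(g_{ki}+g_{k,i+1}),\qquad\lambda\in E\cap\Gamma_i.$$

Reveal in addition every product $\varepsilon g_{kq}$ and every $\varpi_{k\lambda}$ with $\lambda\in\Gamma_q$. This determines the entries in the last block. The remaining $\varpi_{k\lambda}$ are independent standard normals, independent of this side information.

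*Step 3: reveal some products of hidden variables.* Split each remaining noise variable into two independent $N(0,1/2)$ variables. We may then suppose that $S^{-1/2}z_\lambda g_{ki}$ and $S^{-1/2}z_\lambda g_{k,i+1}$ are observed separately, each with its own noise.

Clipping the products $z_\lambda g_{ki}$ to $[-J,J]$ in these observations changes the joint law by $o(1)$. Each resulting channel has $\chi^2$ diameter at most $p'=CJ^2/S$. Apply Lemma B.1 again, so that each of these products is revealed with probability $p'$.

Form a graph with vertices $\lambda\in\Gamma_0\cup\dots\cup\Gamma_{q-1}$ and $(k,i)$ for $1\le i\le q$. Join $\lambda$ to $(k,i)$ when $z_\lambda g_{ki}$ is revealed. Such an edge requires $\lambda\in\Gamma_{i-1}\cup\Gamma_i$.

Suppose no path joins $\Gamma_0$ to a vertex $(k,q)$. Reverse the sign of $\varepsilon$ and of every vertex variable not connected to $\Gamma_0$. Given the graph, this preserves the joint law and everything revealed. The conditional mean of $\varepsilon$ is therefore zero.

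*Step 4: count paths.* A connecting path contains a self-avoiding initial segment with $2q-1$ edges. The expected number of choices for its first edge is at most $KSpp'$.

Each further pair of edges passes through a new index $\lambda$, which has at most $2S$ choices. It ends at a vertex $(k,i)$, which has at most $2K$ choices. The two edges use distinct entries of $Z$, except for at most one choice of endpoint. Different pairs use different columns of $Z$.

Since $Kp\ge1$, the probability of a connecting path is at most

$$KSpp'\big\{2Sp'^2(2Kp^2+p)\big\}^{q-1}\le CJ^4\mu\Big(\frac{CJ^8\mu^2}{KS}\Big)^{q-1}\lesssim J^{8q}\,2^{J(d-(q-1)\epsilon)}\to0.\qquad\square$$

### B.4. Proofs of the lower bounds in Sections 3.2 and 3.3

*Lower bound in Theorem 3.3.* Fix $u>t(x)$. By (B.1), a coefficient with $|\vartheta_{\lambda_*}|\le\delta$ is eventually allowed in $\mathcal H(t)$.

First suppose $\kappa=1$. Use the family of Appendix B.1 with $\Gamma=\emptyset$, $\delta=n^{-1/2}$, and $\vartheta_{\lambda_*}\in\{0,\delta\}$. The Kullback–Leibler divergence between the two samples is at most $1/2$. Hence $R_n(x,t)\gtrsim n^{-\gamma(u)}$. Let $u\downarrow t(x)$.

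Now suppose $\kappa<1$, and take any $s$ with $D(s)>2s$. Use Lemma B.2 if $\sigma\ge D$, and Lemma B.3 otherwise. Either lemma gives two priors that put mass $1-o(1)$ on $\mathcal P(t)$. Their sample distributions have total variation distance $o(1)$. Under each prior $h_0(x)$ is deterministic, and the two values differ by at least $c\delta^{2\gamma(u)}$. Along a subsequence, therefore,

$$R_n(x,t)\gtrsim\delta^{2\gamma(u)}\asymp n^{-\kappa'\gamma(u)},\qquad\kappa'=\frac{4a+2\sigma}{4a+d+\max\{\sigma,D\}-\epsilon}.$$

Let $\epsilon\downarrow0$, $D\uparrow D(s)$, and $u\downarrow t(x)$, and then optimize over $s$. □

*Proof of Theorem 3.5.* Use Lemma B.2 with the given $u$ in (B.1), and with $\epsilon$ so small that

$$\kappa'=\frac{4a+2\sigma}{4a+d+\sigma-\epsilon}<1.$$

With prior probability tending to one, the law lies in $\mathcal P(u)$ under $H_0$ and in $\mathcal P(t)$ under $H_1$.

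Under $H_0$, $|h_0(x)|=:\Delta_n\asymp n^{-\kappa'\gamma(u)}$. Since $\kappa'<1$, the assumed accuracy gives $|\tilde h(x)|>\Delta_n/2$ with probability tending to one. By Lemma B.2, the same is true under $H_1$, where $h_0(x)=0$. The choice of $s$, $D$, and $\epsilon$ can bring $\kappa'$ arbitrarily close to $\kappa_1$. □
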